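\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sc}{\mathbb S}
\newcommand{\Sn}{\Sc^n}
\newcommand{\Snp}{\Sc^n_+}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
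\DeclareMathOperator{\spanl}{span}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Degeneracy under Strict Feasibility and Singularity Degree\\ for Bounded Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
When a spectrahedron fails strict feasibility, all of its points are degenerate. We study implications in the opposite direction, for bounded spectrahedra with a fixed constraint map and a varying right-hand side. We prove that if the singularity degree is at least two, or if some degeneracy survives facial reduction, then there are arbitrarily small changes of the right-hand side that give a \emph{strictly feasible} spectrahedron with a degenerate point. This leads to a characterization of the constraint maps for which facial reduction removes all degeneracy, for every right-hand side. For these maps one step of facial reduction always suffices, and the semismooth Newton method for the projection problem then converges locally quadratically. When the constraint matrices span a space generated by rank-one matrices, as in matrix completion, distance geometry and real phase retrieval, we obtain a complete classification. Strict feasibility always implies nondegeneracy if, and only if, the singularity degree is always at most one, if, and only if, the constraints prescribe the matrix on a family of subspaces with the running intersection property. Given the rank-one generators, this can be tested with polynomially many arithmetic operations.
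\end{abstract}

\section{Introduction}

Two regularity conditions govern computations over a spectrahedron. The first is strict feasibility. It can always be restored by facial reduction \cite{BW}. The least number of steps needed is the \emph{singularity degree}, which controls error bounds \cite{Sturm}. The second condition is nondegeneracy, which gives unique multipliers and nonsingular Newton systems.

Im, Jung, Torregrosa-Bel\'en and Wolkowicz \cite{IJTW} connect the two through the problem of projecting onto a spectrahedron. They show that every feasible point is degenerate when strict feasibility fails. They also show that, under strict complementarity, the Jacobian of their Newton method is singular exactly when the nearest point is degenerate. Their computations use these facts in reverse: a nearly singular Jacobian is taken as a sign that strict feasibility fails, and facial reduction is applied. This reasoning is valid for the elliptope. It is not valid for the vontope, which has degenerate vertices even after facial reduction.

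Two questions follow. For which constraints does facial reduction remove all degeneracy? And how is degeneracy related to singularity degree \emph{greater than one}? The second question cannot be answered by asking which points of the given spectrahedron are degenerate, since all of them are. We show that the answer lies in the strictly feasible problems nearby, and we use it to answer the first question for bounded spectrahedra.

\subsection{Projection Problem and Main Results}

Let $\Sn$ be the space of real symmetric matrices with the trace inner product, and let $\Snp$ be the positive semidefinite cone. Fix a surjective linear map $\cA:\Sn\to\R^m$, and put
\[
\cM:=\range\cA^*,\qquad \cF(b):=\{X\succeq0:\cA X=b\}.
\]
We call $b$ \emph{feasible} if $\cF(b)\ne\emptyset$, and \emph{strictly feasible} if $\cF(b)$ contains a positive definite matrix. Given $W\in\Sn$, the method of \cite{IJTW} looks for a root of
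\begin{equation}\label{eq:F}
F(y):=\cA P_{\Snp}(W+\cA^*y)-b,
\end{equation}
where $P_{\Snp}$ is the projection onto $\Snp$. At a root, $P_{\Snp}(W+\cA^*y)$ is the point of $\cF(b)$ nearest to $W$.

\begin{assump}\label{as:bdd}
The space $\cM$ contains a positive definite matrix. Equivalently, one nonempty $\cF(b)$ is bounded, and then all of them are.
\end{assump}

Our main object is the set
\[
\cD:=\{b\in\R^m:\ b\text{ is strictly feasible and }\cF(b)\text{ has a degenerate point}\}.
\]
Under Assumption~\ref{as:bdd} we prove the following.
\begin{enumerate}[(i)]
\item If $\cF(b)$ has singularity degree at least two, or has a degenerate point after facial reduction, then $b$ lies in the closure of $\cD$ (Theorem~\ref{thm:local}).
\item Facial reduction removes all degeneracy for every $b$ if, and only if, the range of every nonzero matrix in $\cM$ contains the range of a nonzero positive semidefinite matrix in $\cM$. In this case the singularity degree is at most one for every $b$ (Theorem~\ref{thm:global}).
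\item If $\cM$ is spanned by rank-one matrices, then the last property is also sufficient. The spaces that have it are exactly the \emph{chordal} spaces of Definition~\ref{def:chordal} (Theorem~\ref{thm:rankone}). They can be recognized from rank-one generators by linear algebra (Proposition~\ref{prop:test}).
\end{enumerate}
Examples show that boundedness is needed in (i), and that the rank-one hypothesis is needed in (iii).

\subsubsection{Related Results}

The closest results concern positive semidefinite completion on a graph. Qi \cite{Qi} proved that strict feasibility implies nondegeneracy of all completions exactly when the graph is chordal. Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} proved that chordal graphs give singularity degree at most one, and Tanigawa \cite{Tanigawa} proved the converse. Thus the two properties were known to agree for graphs, because each had been shown separately to be chordality. Theorem~\ref{thm:local} gives a direct implication between them that uses no combinatorial structure. Theorem~\ref{thm:rankone} extends both characterizations to arbitrary rank-one constraints.

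The families of subspaces in Definition~\ref{def:chordal} are the linearly joined families of Eisenbud, Green, Hulek and Popescu \cite{EGHP}. They also occur in the classification of spectrahedral cones with rank-one extreme rays by Blekherman, Sinn and Velasco \cite{BSV}. That class is larger than ours; it contains the Hankel matrices, for instance. We do not use these classifications. Our ordering argument adapts the maximum cardinality search of Tarjan and Yannakakis \cite{TY} from graphs to subspaces.

Nonsingularity of the Jacobians for the elliptope is due to Qi and Sun \cite{QiSun}. Among recent work, Ding, Feng and Li \cite{DFL} modify the Newton method to handle degenerate polyhedra. Pataki \cite{Pataki26} studies singularity degree together with strict complementarity and forward errors, and Hu \cite{Hu} bounds it for a class of relaxations of binary programs.

\subsection{Outline}

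Section~\ref{sec:back} collects what we need on facial reduction, degeneracy and the Jacobian of $F$. Section~\ref{sec:local} proves that singularity degree at least two forces degeneracy nearby. Section~\ref{sec:global} characterizes the maps for which facial reduction removes degeneracy, and Section~\ref{sec:rankone} classifies them in the rank-one case. Section~\ref{sec:ex} contains applications and the examples that delimit the results. We conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:back}

The notions below depend on $\cA$ only through $\cM$. We state them in terms of $\cM$ because we later vary this space.

\subsection{Facial Reduction and Singularity Degree}

If $X\in\cF(b)$, then $\cF(b)=(X+\cM^\perp)\cap\Snp$. The theorem of the alternative, see e.g.\ \cite{IJTW}, takes the following form.

\begin{prop}\label{prop:alt}
Let $\cM$ be a subspace of $\Sn$ and let $X\succeq0$. Then exactly one of the following holds:
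\begin{enumerate}[(i)]
\item $X+\cM^\perp$ contains a positive definite matrix;
\item $ZX=0$ for some nonzero $Z\in\cM\cap\Snp$.
\end{enumerate}
\end{prop}

A matrix $Z$ as in (ii) annihilates all of $\cF(b)$ and is called an \emph{exposing vector}. Let the columns of $V$ be an orthonormal basis of $\nul Z$. A step of facial reduction passes to the system $\cA(VRV^T)=b$, $R\succeq0$, with redundant equations deleted. This replaces $\cM$ by $V^T\cM V$.

The singularity degree $\sd(\cF(b))$ is the least number of steps that gives a strictly feasible system. We call the final system the \emph{reduced system}. A system of order zero counts as strictly feasible and has no degenerate point. If $X$ has maximum rank in $\cF(b)$, then
\begin{equation}\label{eq:sd1}
\sd(\cF(b))\le1\iff \nul Z=\range X\ \text{ for some }Z\in\cM\cap\Snp.
\end{equation}

\subsection{Degeneracy and the Jacobian}

The definition of degeneracy in \cite{Pataki,IJTW} can be written as follows.

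\begin{definition}
A point $X\in\cF(b)$ is \emph{degenerate} if $HX=0$ for some nonzero $H\in\cM$.
\end{definition}

By a \emph{Jacobian} of $F$ at $y$ we mean a matrix $J=\cA\,\Gamma\cA^*$, where $\Gamma$ belongs to the Clarke generalized Jacobian of $P_{\Snp}$ at $W+\cA^*y$. The next lemma is a variant of results in \cite{IJTW,QiSun}.

\begin{lemma}\label{lem:jac}
The following hold.
\begin{enumerate}[(i)]
\item Let $Y=W+\cA^*y$ and $X=P_{\Snp}(Y)$. For every Jacobian $J$ at $y$ and every $H=\cA^*h$,
\[
\|Y\|_2\; h^TJh\ \ge\ \trace(HXH).
\]
\item If $X\in\cF(b)$ is degenerate, then there is $W$ such that $F$ is differentiable at a root and has a singular Jacobian there.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $P_{\Snp}$ is differentiable exactly at the nonsingular matrices $Y$. In an eigenbasis of such a $Y$, its derivative multiplies the $(i,j)$ entry by
\[
\Omega_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\ \ge\ \frac{\lambda_i^++\lambda_j^+}{2\|Y\|_2},
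\]
where the $\lambda_i$ are the eigenvalues and $\lambda^+=\max\{\lambda,0\}$. Summing $\Omega_{ij}H_{ij}^2$ gives $\|Y\|_2\ip{H}{\Gamma H}\ge\trace(HXH)$. This inequality is preserved by limits and convex combinations, which proves (i).

For (ii), let $W=X-\Pi$, where $\Pi$ is the orthogonal projector onto $\nul X$. Then $W$ is nonsingular and $F(0)=0$. If $H=\cA^*h$ and $HX=0$, then $H_{ij}=0$ whenever $\Omega_{ij}\neq0$. Hence $Jh=0$.
\end{proof}

\section{Singularity Degree and Nearby Degeneracy}\label{sec:local}

We first show that degeneracy under strict feasibility survives small changes of $\cM$, provided that the right-hand side is allowed to move. We then apply this to a limit of rescaled copies of $\cM$. The limit is simple enough that a degenerate point can be constructed in it directly.

\subsection{Persistence of Degeneracy}

\begin{definition}
A \emph{degenerate triple} for a subspace $\cM$ is a triple $(H,X,P)$ with
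\[
0\ne H\in\cM,\qquad X\succeq0,\qquad P\succ0,\qquad HX=0,\qquad X-P\in\cM^\perp.
\]
\end{definition}

Thus $\cD$ consists of the vectors $\cA P$ that come from degenerate triples. Convergence of subspaces means convergence of their orthogonal projectors.

\begin{lemma}\label{lem:persist}
Let $\cM_k\to\cM_0$, where $\cM_0$ contains a positive definite matrix. Let $(H,X,P)$ be a degenerate triple for $\cM_0$. Then for all large $k$ there are degenerate triples $(H_k,X_k,P_k)$ for $\cM_k$ with $P_k\to P$.
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the projector onto $\cM_k$, and let $0\prec E\in\cM_0$. Since $\ip{E}{X}=\ip{E}{P}>0$, we have $X\ne0$, and so $H$ is singular. Partition matrices according to $\R^n=\nul H\oplus\range H$. Then $X=X_{11}\oplus0$, and $H=0\oplus H_{22}$ with $H_{22}$ nonsingular. Choose $\rho>0$ so that $G_{22}$ is nonsingular whenever $\|G-H\|\le\rho$. For such $G\in\Sn$ put
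\[
T(G):=\begin{bmatrix}I\\-G_{22}^{-1}G_{21}\end{bmatrix},\qquad S(G):=G_{11}-G_{12}G_{22}^{-1}G_{21}.
\]
Direct computation gives
\begin{equation}\label{eq:schur}
G\,T(G)=\begin{bmatrix}S(G)\\0\end{bmatrix},\qquad S'(G)\Delta=T(G)^T\Delta\,T(G).
\end{equation}
Consider the problem
\[
\min\Big\{\ip{X_{11}}{S(G)}+\tfrac12\|G-H\|^2:\ G\in\cM_k,\ S(G)\succeq0,\ \|G-H\|\le\rho\Big\}.
\]
For small $\epsilon>0$ we have $S(H+\epsilon E)=\epsilon E_{11}+O(\epsilon^2)\succ0$. Hence $\Pi_k(H+\epsilon E)$ is feasible for large $k$, and the limit of its objective value is $O(\epsilon)$. Minimizers $H_k$ therefore exist for large $k$. Both terms of the objective are nonnegative on the feasible set, and $\epsilon$ is arbitrary, so $H_k\to H$. In particular, $H_k\ne0$ and the ball constraint is inactive for large $k$.

For large $k$ we also have $\Pi_kE\succ0$, and hence $S'(H_k)\Pi_kE\succ0$ by \eqref{eq:schur}. So Robinson's constraint qualification holds, and a Lagrange multiplier exists \cite[Theorem 3.9]{BS}. That is, with $T_k=T(H_k)$, there is $\Lambda_k\succeq0$ such that
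\[
S(H_k)\Lambda_k=0,\qquad T_k(X_{11}-\Lambda_k)T_k^T+H_k-H\in\cM_k^\perp.
\]
Put $X_k:=T_k\Lambda_kT_k^T\succeq0$. The first relation and \eqref{eq:schur} give $H_kX_k=0$. The second gives
\[
\Pi_kX_k=\Pi_k\big(T_kX_{11}T_k^T+H_k-H\big)\ \longrightarrow\ \Pi_0X=\Pi_0P.
\]
Therefore $P_k:=P+\Pi_k(X_k-P)$ tends to $P$, and $X_k-P_k\in\cM_k^\perp$.
\end{proof}

\subsection{Limits of Rescaled Constraints}

Split $\R^n$ into orthogonal blocks with distinct integer weights $w_i\ge0$, the last weight being $0$. For $t>0$, let $D_t$ multiply block $i$ by $t^{w_i}$. For $G\in\Sn$ we have
\[
D_tGD_t=\sum_j t^jG^{(j)},
\]
where the part $G^{(j)}$ of \emph{degree} $j$ consists of the blocks $G_{il}$ with $w_i+w_l=j$. Define
\begin{equation}\label{eq:graded}
\cM_0:=\bigoplus_j\big\{G^{(j)}:\ G\in\cM,\ G^{(i)}=0\text{ for all }i<j\big\}.
\end{equation}

\begin{lemma}\label{lem:scale}
Suppose that $\cM_0$ in \eqref{eq:graded} contains a positive definite matrix and has a degenerate triple $(H,X,P)$. Then $\cA P^{(0)}\in\cl\cD$.
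\end{lemma}

\begin{proof}
Choose a basis of each summand in \eqref{eq:graded}, and a corresponding $G\in\cM$ for each basis element $G^{(j)}$. These matrices $G$ form a basis of $\cM$, and $t^{-j}D_tGD_t\to G^{(j)}$ as $t\downarrow0$. Hence $D_t\cM D_t\to\cM_0$.

Along a sequence $t\downarrow0$, Lemma~\ref{lem:persist} gives degenerate triples $(H_t,X_t,P_t)$ for $D_t\cM D_t$ with $P_t\to P$. Then
\[
\big(D_t^{-1}H_tD_t^{-1},\ D_tX_tD_t,\ D_tP_tD_t\big)
\]
is a degenerate triple for $\cM$, and $D_tP_tD_t\to P^{(0)}$.
\end{proof}

\subsection{Degeneracy near a Given Spectrahedron}

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as:bdd} hold and let $b$ be feasible. Suppose that $\sd(\cF(b))\ge2$, or that the reduced system has a degenerate point. Then there are strictly feasible $b_k\to b$ such that each $\cF(b_k)$ has a degenerate point.
\end{theorem}

\begin{proof}
If $\sd(\cF(b))=0$, then the hypothesis says that $b\in\cD$. Otherwise let $Z$ be an exposing vector of maximum rank, and let $0\prec E\in\cM$.

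\medskip\noindent
\emph{Case 1: $\sd(\cF(b))=1$.} Use the blocks $\range Z$ and $\nul Z$, with weights $1$ and $0$. The degree-zero summand of $\cM_0$ is the constraint space of the reduced system, and $Z+E^{(0)}\in\cM_0$ is positive definite. In the reduced system, let $R^\circ$ be a positive definite point. Let $\bar R$ be a degenerate point, with $\bar H\bar R=0$ for a nonzero $\bar H$ in the constraint space. Then
\[
(0\oplus\bar H,\ I\oplus\bar R,\ I\oplus R^\circ)
\]
is a degenerate triple for $\cM_0$. Lemma~\ref{lem:scale} gives $b=\cA(0\oplus R^\circ)\in\cl\cD$.

\medskip\noindent
\emph{Case 2: $\sd(\cF(b))\ge2$.} The system restricted to $\nul Z$ has an exposing vector. Choose one of \emph{minimum} rank. It is the compression to $\nul Z$ of some $G\in\cM$. We use three blocks. Block 1 is $\range Z$, block 2 is the range of this second exposing vector, and block 3 is the rest. Thus
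\[
Z=\begin{bmatrix}Z_{11}&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
G=\begin{bmatrix}G_{11}&G_{12}&G_{13}\\G_{21}&G_{22}&0\\G_{31}&0&0\end{bmatrix},\qquad Z_{11}\succ0,\quad G_{22}\succ0,
\]
and every point of $\cF(b)$ is supported on block 3.

We claim that
\begin{equation}\label{eq:claim}
K\in\cM,\quad K_{13}=0,\quad K_{23}=0,\quad K_{33}=0\quad\Longrightarrow\quad K_{22}=0.
\end{equation}
If $K_{22}$ were not a multiple of $G_{22}$, then $G_{22}+sK_{22}$ would be positive semidefinite, singular and nonzero for some $s\in\R$. The matrix $G+sK$ would then give a second exposing vector of smaller rank, which is impossible. If $K_{22}$ were a nonzero multiple of $G_{22}$, we could assume that $K_{22}\succ0$. Then $K+sZ$ would be, for large $s$, an exposing vector of larger rank than $Z$. This proves \eqref{eq:claim}. Applying it to $G$ shows that $G_{13}\neq0$; in particular, block 3 is nonempty.

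Give the blocks the weights $2,1,0$, and let $I_i$ be the projector onto block $i$. The degrees of the matrix blocks are
\[
\begin{bmatrix}4&3&2\\3&2&1\\2&1&0\end{bmatrix}.
\]
The space $\cM_0$ contains $Z$, $G^{(2)}$ and $E^{(0)}$. So it contains $G^{(2)}+s(Z+E^{(0)})$, which is positive definite for large $s$. By \eqref{eq:claim}, $\trace K_{22}$ is a linear function of $K_{13}$ on the degree-two summand of $\cM_0$. Hence there is $C\in\Sn$, supported on the blocks $(1,3)$ and $(3,1)$, such that
\begin{equation}\label{eq:swap}
C-I_2\in\cM_0^\perp.
\end{equation}

Fix $X^\circ\in\cF(b)$ and $\eta>0$. Let $\Sc'$ be the space of symmetric matrices whose second block row is zero, identified with the symmetric matrices on blocks 1 and 3. The matrix $Q:=I_1+X^\circ+\eta I_3$ is positive definite in $\Sc'$. Consider
\begin{equation}\label{eq:push}
\max\big\{s:\ X\in\Sc',\ X\succeq0,\ X-Q-sC\in\cM_0^\perp\big\}.
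\end{equation}
For a feasible pair $(s,X)$, we take inner products with $Z+E^{(0)}$ and with $G^{(2)}$. Using \eqref{eq:swap}, we obtain
\[
\ip{Z+E^{(0)}}{X}=\ip{Z+E^{(0)}}{Q},\qquad \ip{G^{(2)}}{X}=s\trace G_{22}.
\]
The first equation bounds $X$, and the second then bounds $s$. So \eqref{eq:push} has an optimal solution $(s^*,X^*)$. We have $s^*>0$, because $Q+sC\succeq0$ for small $s$.

The set $(X^*+\cM_0^\perp)\cap\Sc'$ contains no matrix that is positive definite in $\Sc'$, for otherwise $s^*$ could be increased. Apply Proposition~\ref{prop:alt} in $\Sc'$. It gives $H\in\cM_0$ whose compression to blocks 1 and 3 is nonzero and annihilates $X^*$. By \eqref{eq:graded}, we may delete the parts of $H$ of odd degree and remain in $\cM_0$. This sets $H_{21}=0$ and $H_{23}=0$ and leaves the compression unchanged. Now $H\ne0$ and $HX^*=0$.

Finally, put $P:=Q+s^*I_2$. This matrix is positive definite in $\Sn$, and $X^*-P\in\cM_0^\perp$ by \eqref{eq:swap}. So $(H,X^*,P)$ is a degenerate triple for $\cM_0$. Lemma~\ref{lem:scale} gives $b+\eta\,\cA I_3\in\cl\cD$. Letting $\eta\downarrow0$ completes the proof.
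\end{proof}

\section{Characterization of Constraints without Residual Degeneracy}\label{sec:global}

We now determine when a singular Jacobian at a root proves that strict feasibility fails.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{as:bdd} hold. Then the following are equivalent.
\begin{enumerate}[(i)]
\item For every strictly feasible $b$, every point of $\cF(b)$ is nondegenerate.
\item For every strictly feasible $b$ and every $W$, every Jacobian of $F$ at a root is positive definite.
\item For every feasible $b$, the reduced system has no degenerate point.
\item For every feasible $b$, we have $\sd(\cF(b))\le1$ and the reduced system has no degenerate point.
\item \emph{(Range condition.)} For every nonzero $H\in\cM$ there is a nonzero $Z\in\cM\cap\Snp$ with $\range Z\subseteq\range H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (i) says that $\cD=\emptyset$, so it implies (iv) by Theorem~\ref{thm:local}. The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(i) are immediate. Statements (i) and (ii) are equivalent by Lemma~\ref{lem:jac}, since for $X\succeq0$ we have $\trace(HXH)=0$ only when $HX=0$.

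Assume (v). If $X$ is degenerate, with $HX=0$, then the matrix $Z$ in (v) satisfies $ZX=0$. So $\cA X$ is not strictly feasible, and (i) holds.

Conversely, assume (i) and let $0\ne H\in\cM$. The projector $X$ onto $\nul H$ is a degenerate point of $\cF(\cA X)$, so $\cA X$ is not strictly feasible. Proposition~\ref{prop:alt} gives a nonzero $Z\in\cM\cap\Snp$ with $ZX=0$. This means that $\range Z\subseteq\range H$.
\end{proof}

\begin{corollary}\label{cor:newton}
Let Assumption~\ref{as:bdd} hold.
\begin{enumerate}[(i)]
\item Suppose that the range condition holds, and let $b\ne0$ be feasible. After at most one step of facial reduction, the function \eqref{eq:F} has a root for every $W$, and the semismooth Newton iteration $y\mapsto y-J^{-1}F(y)$ converges to it locally quadratically.
\item If the range condition fails for $\cA$, then it fails for all maps sufficiently close to $\cA$.
\end{enumerate}
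\end{corollary}

\begin{proof}
In (i), the reduced system is strictly feasible, so a root $\bar y$ exists \cite{IJTW}. The nearest point is nondegenerate, so Lemma~\ref{lem:jac} bounds $\|J^{-1}\|$ near $\bar y$. The map $P_{\Snp}$ is strongly semismooth \cite{SunSun}, which gives $F(y)-J(y-\bar y)=O(\|y-\bar y\|^2)$ for all Jacobians $J$ at $y$. Quadratic convergence follows. Statement (ii) follows from Lemma~\ref{lem:persist}.
\end{proof}

\section{Classification for Rank-One Constraints}\label{sec:rankone}

In this section
\begin{equation}\label{eq:rankone}
\cM=\spanl\{a_1a_1^T,\dots,a_\ell a_\ell^T\},\qquad \spanl\{a_1,\dots,a_\ell\}=\R^n.
\end{equation}
Assumption~\ref{as:bdd} then holds. The class \eqref{eq:rankone} contains real phase retrieval, where the values $a_i^TXa_i$ are given. It contains positive semidefinite completion with specified diagonal, using the vectors $e_i$ and $e_i+e_j$. It also contains distance matrix completion on a connected graph, using the vectors $e_i-e_j$ within their span.

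For a subspace $D\subseteq\R^n$, let $\Sc(D)$ be the space of symmetric matrices with range in $D$.

\begin{definition}\label{def:chordal}
The space $\cM$ is \emph{chordal} if $\cM=\Sc(D_1)+\dots+\Sc(D_s)$, where the subspaces $D_j$ have the \emph{running intersection property}: for every $j\ge2$,
\[
D_j\cap(D_1+\dots+D_{j-1})\subseteq D_i\quad\text{for some }i<j.
\]
\end{definition}

In this case the constraints prescribe the quadratic form $X$ on each $D_j$. The clique subspaces of a chordal graph are the basic example.

\begin{theorem}\label{thm:rankone}
Let $\cM$ be as in \eqref{eq:rankone}. Then the following are equivalent.
\begin{enumerate}[(i)]
\item For every strictly feasible $b$, every point of $\cF(b)$ is nondegenerate.
\item For every feasible $b$, we have $\sd(\cF(b))\le1$.
\item The space $\cM$ is chordal.
\end{enumerate}
\end{theorem}

The main work is to show that (ii) implies (iii). We do this by determining the closed cone
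\[
\cX:=\{v\in\R^n:\ vv^T\in\cM\}.
\]
A \emph{flat} is a subspace spanned by vectors of $\cX$; the zero subspace is a flat. \emph{Lemmas~\ref{lem:lift}, \ref{lem:union} and \ref{lem:extend} assume statement (ii).}

\subsection{The Rank-One Matrices in the Constraint Space}

\begin{lemma}\label{lem:lift}
Let $N$ be a flat and let $Q$ be the orthogonal projector onto $N^\perp$. If $Qvv^TQ\in Q\cM Q$, then $v\in\cX+N$. In particular,
\begin{equation}\label{eq:three}
p,\ q,\ p+q\in\cX+N\quad\Longrightarrow\quad\spanl\{p,q\}\subseteq\cX+N.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $\dim N$. The cases $N=\{0\}$ and $v\in N$ are trivial. Otherwise write $N=N_1\oplus\R u$, with $N_1$ a flat and $u\in\cX$. Let $X^\circ$ be the projector onto $(N+\R v)^\perp$, and let $b=\cA X^\circ$.

Take any $X\in\cF(b)$. For $w\in\cX\cap N$ we have $w^TXw=w^TX^\circ w=0$, and so $X=QXQ$. If $G\in\cM$ satisfies $QGQ=Qvv^TQ$, then
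\[
v^TXv=\ip GX=\ip G{X^\circ}=v^TX^\circ v=0.
\]
Hence $X^\circ$ has maximum rank in $\cF(b)$. By \eqref{eq:sd1} there is $Z\in\cM\cap\Snp$ with range $N+\R v$.

Let $Q_1$ be the projector onto $N_1^\perp$. Then $Q_1ZQ_1$ has rank two, and its range is spanned by $Q_1u$ and $Q_1v$. Subtract from it the largest multiple of $Q_1uu^TQ_1$ that leaves a positive semidefinite matrix. The result has rank one, lies in $Q_1\cM Q_1$, and does not have range $\R Q_1u$. So it is a positive multiple of $Q_1(v+su)(v+su)^TQ_1$ for some $s$. By induction $v+su\in\cX+N_1$, and therefore $v\in\cX+N$.

For \eqref{eq:three}, note that $pp^T$, $qq^T$ and $(p+q)(p+q)^T$ span $\Sc(\spanl\{p,q\})$.
\end{proof}

\begin{lemma}\label{lem:union}
The set $\cX$ is a finite union of subspaces.
\end{lemma}

\begin{proof}
Let $v(t)$ be a smooth curve in $\cX$ with $v(0)=v\neq0$ and $v'(0)=w$. Differentiating $v(t)v(t)^T$ gives $vw^T+wv^T\in\cM$. If $Q$ is the projector onto $v^\perp$, then $Qv(t)/t\to Qw$, and so $Qww^TQ\in Q\cM Q$. By Lemma~\ref{lem:lift}, $w+sv\in\cX$ for some $s$. Expanding $(w+sv)(w+sv)^T$ now shows that $w\in\cX$.

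The semialgebraic set $\cX\setminus\{0\}$ has a finite partition into connected smooth manifolds, such that the closure of each piece adds only pieces of smaller dimension \cite[Section 9.1]{BCR}. The pieces that are not in the closure of another piece are open in $\cX$, and their union is dense.

Let $\Sigma$ be such a piece, and let $T_v$ be its tangent space at $v$. We have just shown that $T_v\subseteq\cX$. Also $v\in T_v$, because $\cX$ is a cone. Since $\Sigma$ is open in $\cX$ and has the same dimension as $T_v$, the two agree near $v$. So $T_v$ is locally constant, and hence constant, on $\Sigma$. Thus $\Sigma$ lies in a subspace that is contained in $\cX$. The union of these finitely many subspaces is closed and dense in $\cX$, so it equals $\cX$.
\end{proof}

Write $\cX=C_1\cup\dots\cup C_r$ with subspaces $C_i$. A finite union of proper subspaces is not dense in a real vector space. Hence, for subspaces $B$ and $N$,
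\begin{equation}\label{eq:dense}
\text{if a dense subset of $B$ lies in $\cX+N$, then $B\subseteq C_i+N$ for some $i$.}
\end{equation}

\subsection{Ordering the Subspaces}

Call a subspace $U$ \emph{saturated} if $(\cX+N)\cap U\subseteq\cX$ for every flat $N$ with $N\cap U=\{0\}$. The zero subspace is saturated. We now enlarge a saturated subspace by one dimension.

\begin{lemma}\label{lem:extend}
Let $U\ne\R^n$ be saturated. Among the $C_i$ not contained in $U$, let $C$ maximize $\dim(C\cap U)$. Choose $x\in C\setminus U$ and put
\[
D:=(C\cap U)+\R x,\qquad U^+:=U+\R x.
\]
Then $U^+$ is saturated, and $\cX\cap U^+=(\cX\cap U)\cup D$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that for every flat $N$ with $N\cap U=\{0\}$ and every subspace $B$,
\begin{equation}\label{eq:max}
B\subseteq\cX+N,\quad B\not\subseteq U+N\quad\Longrightarrow\quad\dim(B\cap U)\le\dim(C\cap U).
\end{equation}
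By \eqref{eq:dense} we may assume that $B=C_i+N$. We use induction on $\dim N$. For $N=\{0\}$ the claim holds by the choice of $C$.

Otherwise write $N=N_1\oplus\R f$, with $N_1$ a flat and $f\in\cX$, and put $B_1=C_i+N_1$. Then $B_1\not\subseteq U+N_1$. If $B\cap U\subseteq B_1$, the induction hypothesis for $B_1$ gives the claim.

If not, then $(B\cap U)\setminus B_1$ is dense in $B\cap U$. Let $u$ be a point of this set. Then $u\in\cX$ because $U$ is saturated. Moreover $u+sf\in B_1\subseteq\cX+N_1$ for some $s\ne0$. By \eqref{eq:three}, $\spanl\{u,f\}\subseteq\cX+N_1$. It follows from \eqref{eq:dense} that
\[
B':=(B\cap U)+\R f\subseteq\cX+N_1.
\]
Since $f\notin U+N_1$, the induction hypothesis applies to $B'$ and proves \eqref{eq:max}.

\medskip\noindent
\emph{Step 2.} Let $N$ be a flat with $N\cap U^+=\{0\}$. We show that
\begin{equation}\label{eq:cover}
(\cX+N)\cap U^+\subseteq U\cup D.
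\end{equation}
Let $v$ belong to the left-hand side but not to $U$. After scaling, $v=x+u$ with $u\in U$.

For any $c\in C\cap U$ we have $x+c\in\cX$. So $N':=N+\R(x+c)$ is a flat, and $N'\cap U=\{0\}$. Since $U$ is saturated,
\[
u-c=v-(x+c)\in(\cX+N')\cap U\subseteq\cX.
\]
Applying \eqref{eq:three} with $p=x+c$ and $q=u-c$ gives $\spanl\{x+c,v\}\subseteq\cX+N$. As $c$ varies, these spans cover a dense subset of $B:=D+\R v$. Hence $B\subseteq\cX+N$. Also $B\not\subseteq U+N$, because $x\notin U+N$. Now $B\cap U$ contains both $C\cap U$ and $u$, so \eqref{eq:max} forces $u\in C\cap U$. Thus $v\in D$, which proves \eqref{eq:cover}.

Since $U$ is saturated and $D\subseteq\cX$, it follows from \eqref{eq:cover} that $U^+$ is saturated. Taking $N=\{0\}$ gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
(i)$\Rightarrow$(ii): This is part of Theorem~\ref{thm:global}.

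(ii)$\Rightarrow$(iii): Apply Lemma~\ref{lem:extend} $n$ times, starting from $U_0=\{0\}$. This gives subspaces $D_1,\dots,D_n$ with
\begin{equation}\label{eq:flag}
U_j:=D_1+\dots+D_j,\qquad\dim U_j=j,\qquad\cX\cap U_j=D_1\cup\dots\cup D_j.
\end{equation}
Since every $a_i$ lies in $\cX$, we get $\cM=\sum_j\Sc(D_j)$. For $j\ge2$, the subspace $D_j\cap U_{j-1}$ lies in $D_1\cup\dots\cup D_{j-1}$, and therefore in one of these subspaces.

(iii)$\Rightarrow$(i): We verify the range condition by induction on $s$. Let $U=D_1+\dots+D_{s-1}$. Write a nonzero $H\in\cM$ as $H'+H''$, with $H'\in\sum_{j<s}\Sc(D_j)$ and $H''\in\Sc(D_s)$.

Suppose that $v:=Hx\ne0$ for some $x\in U^\perp$. Then $v=H''x\in D_s$, and we take $Z=vv^T$. This always happens when $s=1$. Otherwise $\range H\subseteq U$. Then $\range H''\subseteq D_s\cap U\subseteq D_i$ for some $i<s$. So $H\in\sum_{j<s}\Sc(D_j)$, and the induction hypothesis applies.
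\end{proof}

\begin{remark}
For chordal $\cM$, the last argument converts an exact null vector of the Jacobian into an exposing vector. Suppose that $Jh=0$ at a root, with $h\ne0$, and let $X$ be the nearest point. Then $H=\cA^*h$ satisfies $HX=0$ by Lemma~\ref{lem:jac}. The matrix $Z=(Hx)(Hx)^T$ constructed above is therefore an exposing vector, and no auxiliary problem has to be solved.
\end{remark}

\subsection{Recognition}

\begin{prop}\label{prop:test}
Given $a_1,\dots,a_\ell$ in \eqref{eq:rankone}, the conditions of Theorem~\ref{thm:rankone} can be decided with a number of arithmetic operations and comparisons that is polynomial in $n$ and $\ell$.
\end{prop}

\begin{proof}
For each listed vector $a$, compute the subspace $C_a:=\{v:av^T+va^T\in\cM\}$. Look for a listed $a$ and a vector $x$ such that
\begin{equation}\label{eq:pivot}
\Sc(C_a)\subseteq\cM,\qquad\cM x\subseteq C_a,\qquad a^Tx=1.
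\end{equation}
For each $a$ this only requires solving linear systems.

Such a pair exists if the range condition holds. Indeed, take $0\ne x\perp U_{n-1}$ in \eqref{eq:flag} and a listed $a$ with $a^Tx\ne0$, and scale $x$ so that $a^Tx=1$. Then $\cM x\subseteq D_n$. In particular $a=aa^Tx\in D_n$, and so $D_n\subseteq C_a$. Conversely, $v\in C_a$ gives $(v^Tx)a+v\in D_n$. Hence $C_a=D_n$, and \eqref{eq:pivot} holds.

Now let $(a,x)$ be any pair satisfying \eqref{eq:pivot}, and put $\cM':=\{H\in\cM:Hx=0\}$. Then $\cM$ satisfies the range condition if, and only if, $\cM'$ does. Necessity is clear. For sufficiency, if $v=Hx\ne0$, then $vv^T\in\Sc(C_a)\subseteq\cM$.

Every listed vector that is not orthogonal to $x$ lies in $\cM x\subseteq C_a$. Hence $\cM'$ is spanned by $\Sc(C_a\cap x^\perp)$ and the matrices $a_ia_i^T$ with $a_i\perp x$. This gives a new list with at most $n^2$ additional vectors, all in $x^\perp$. We repeat the step within the span of the new list. After at most $n$ rounds, either the zero space is reached and the range condition holds, or \eqref{eq:pivot} has no solution and it fails.
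\end{proof}

\section{Applications and Examples}\label{sec:ex}

\subsection{The Elliptope, the Vontope, and Sums of Squares}

\begin{example}[Elliptope and relatives]
If $\cM$ contains $I$ and is closed under squaring, then the range condition holds with $Z=H^2$. This covers the elliptope, prescribed diagonal blocks, and a prescribed partial trace.

The range condition is also preserved by bordering, a construction close to that of Ishi \cite{Ishi}. Let $\cM'$ satisfy it, and let $\mathcal B$ be a linear space of rectangular matrices with $BB^T\in\cM'$ for all $B\in\mathcal B$. Put
\[
\cM=\left\{\begin{bmatrix}\xi I&B^T\\B&H'\end{bmatrix}:\ \xi\in\R,\ B\in\mathcal B,\ H'\in\cM'\right\}.
\]
If the first block column $H_1$ of $H\in\cM$ is nonzero, take $Z=H_1H_1^T$. Otherwise use the condition for $\cM'$. When $\cM'$ contains a positive definite matrix, all conclusions of Theorem~\ref{thm:global} therefore hold for $\cM$.
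\end{example}

\begin{example}[Vontope]
The vontope is bounded, and for permutations of at least three objects its reduced system has degenerate points \cite{IJTW}. By Theorem~\ref{thm:local}, the right-hand side of the unreduced system is a limit of strictly feasible right-hand sides with degenerate points. By Corollary~\ref{cor:newton}(ii), every sufficiently small perturbation of the reduced constraint map also has a strictly feasible right-hand side with a degenerate point.
\end{example}

\begin{example}[Sums of squares]
Let $p=(p_1,\dots,p_n)$ be linearly independent real polynomials, and let $\cA X=p^TXp$. The sets $\cF(b)$ are the sets of Gram matrices of sums of squares. Here $\cM$ is spanned by the matrices $p(\xi)p(\xi)^T$.

Suppose that all these sets have singularity degree at most one. By Lemma~\ref{lem:union}, the vectors $p(\xi)$ lie in finitely many subspaces of $\cX$. A product of nonzero polynomials is nonzero, so one of these subspaces is $\R^n$. Then $\cM=\Sn$ and $\cA$ is injective. Hence a single linear relation among the products $p_ip_j$, $i\le j$, forces some sum of squares to have singularity degree at least two.
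\end{example}

\subsection{Limits of the Results}

\begin{example}[Boundedness is needed]
Let $n=3$ and $\cA X=(X_{11},\,X_{22}+2X_{13})$. Every nonzero matrix in $\cM$ is nonsingular or a multiple of $e_1e_1^T$. So the range condition holds, and $\cD=\emptyset$. However, $\cF(0)=\R_+e_3e_3^T$ has singularity degree two.
\end{example}

\begin{example}[Rank one is needed]
Let $n=3$ and $\cA X=(X_{11}+X_{33},\,X_{22}+X_{33})$. Every $b>0$ is strictly feasible. Every other feasible $b$ is reduced in one step by $\Diag(1,0,1)$, by $\Diag(0,1,1)$, or by their sum. However, $e_3e_3^T\in\cF(1,1)$ is annihilated by $\Diag(1,-1,0)\in\cM$. So (ii) does not imply (i) in Theorem~\ref{thm:rankone} for general $\cM$. Since $0\in\cl\cD$, the example also shows that the converse of Theorem~\ref{thm:local} can fail at an individual $b$.
\end{example}

\begin{example}[The amount of degeneracy does not bound the singularity degree]
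Let $n\ge3$ and, following Sturm \cite{Sturm}, let
\[
\cA X=(X_{11},\ X_{22}-X_{1n},\ \dots,\ X_{n-1,n-1}-X_{n-2,n},\ X_{nn}).
\]
Assumption~\ref{as:bdd} holds and $\sd(\cF(e_n))=n-1$. If $b$ is strictly feasible and $X\in\cF(b)$, then $\range X$ contains a vector $v$ with $v_n=1$. The equation $(\cA^*h)v=0$ gives $h_{i+1}=2h_iv_i$ for $i\le n-2$, and its last row determines $h_n$. So the space $\{H\in\cM:HX=0\}$ has dimension at most one, for every $n$.

The degenerate points promised by Theorem~\ref{thm:local} can be written down here. For $t>0$, the vector $v=e_n-te_1$ is annihilated by $\cA^*(e_1-2te_2+t^2e_n)$. This matrix is indefinite, and no other matrix of $\cM$ annihilates $v$ except its multiples. Hence $\cA(vv^T)=t^2e_1+te_2+e_n$ belongs to $\cD$, and it tends to $e_n$ as $t\downarrow0$.
\end{example}

\section{Conclusions}\label{sec:concl}

For bounded spectrahedra, singularity degree at least two occurs only at limits of strictly feasible problems with degenerate points. The same is true of degeneracy that survives facial reduction. Consequently, if a singular Jacobian at a root always certifies the failure of strict feasibility, then a single step of facial reduction always produces a nondegenerate problem. For rank-one constraints we found all maps with this property, and showed that they are exactly the maps whose singularity degree never exceeds one.

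For constraints of higher rank, Theorem~\ref{thm:global} gives a characterization, but we have not given an explicit list of the spaces or an efficient test. It would also be of interest to know whether Theorem~\ref{thm:local} has an analogue for the doubly nonnegative cone.

\end{document}
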